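# WGAN with an Infinitely Wide Generator Escapes Local Optima with Logistic Hidden Weights but Not with Heavy-Tailed Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a generative adversarial network (GAN) is non-convex in the generator even at infinite width, because the discriminator is non-concave in its input. We study gradient flow for two families of 2-layer random feature generators, neither of which has spurious stationary points. With logistic hidden weights, the flow from a Gaussian initialization almost surely approaches a *global* best response to every bounded smooth discriminator, without noise or generator regularization. Consequently, Wasserstein GAN training drives the loss to zero, for any features and any target, whenever the discriminator follows a path of finite length. With Student-t hidden weights, both statements are false. We bound, uniformly in time, the probability mass that the flow can move between modes, and we deduce that training can fail with probability arbitrarily close to one.

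## 1 Introduction

A GAN (Goodfellow et al., 2014) trains a generator $g$ to increase the mean score $\mathbb E f(g(Z))$ assigned by a discriminator $f$. Since $f$ may have many local maxima, this problem is hard even when $f$ is frozen and $g$ is linear in its parameters. If every generated sample simply climbed $f$, it would stop at a nearby peak.

No, Yoon, Kwon, and Ryu (2021) observed that a wide generator has a better landscape than this suggests. Its range is connected, and at a stationary point $\nabla f$ must vanish on all of that range. They deduced that a Wasserstein GAN (WGAN) with an infinitely wide generator has no non-degenerate spurious stationary points. They proposed this as informal evidence of global convergence, and they also reported nearly vanishing gradients that their analysis did not explain.

Whether training benefits from connectedness is a separate question. To correct a misplaced mode, the generator must move the boundary between two regions of latent space. It can also gain by making that boundary steeper, and then the gradient tends to zero although no stationary point is near. We show that both outcomes occur, and that changing only the distribution of the hidden weights switches between them.

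### 1.1 Prior work

Convergence guarantees for GANs commonly avoid the non-concavity of the discriminator. Lei et al. (2020) and Balaji et al. (2021) use linear or quadratic discriminators. Domingo-Enrich et al. (2020) optimize over mixtures of generators, and Grnarova et al. (2018) assume that the generator's problem can be solved globally. For maximum mean discrepancy losses, Mroueh and Nguyen (2021) and Kang et al. (2026) obtain convergence under gradient-domination-type conditions along the trajectory. The latter work also assumes that the generator can realize a fixed fraction of the nonparametric descent direction. That direction itself vanishes at local maxima of $f$.

For mean-field networks with a convex loss, Chizat and Bach (2018) prove that gradient flow can converge only to a global minimizer. Petit, Poon, and Peyré (2026) extend this to further architectures, again assuming convergence. We share their idea of using the full support of the initialization. In our setting the loss is non-convex as a function of the network output, and the features are fixed (Rahimi and Recht, 2007). Generators have also been used empirically as global optimizers (Jiang and Fan, 2019).

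Both behaviors that we find have analogues in phase transitions. The better phase invades in bistable reaction-diffusion equations (Fife and McLeod, 1977). Discontinuous interfaces can be pinned in viscoelasticity (Pego, 1987) and in nonlocal models (Bates et al., 1997; Anderson et al., 2014). Our objective has no surface energy, and the kernel enters only through the metric of the flow.

### 1.2 Contribution

Theorem 6 shows that, with logistic hidden weights, plain gradient flow solves the generator's non-convex problem globally. It holds in all dimensions, for arbitrarily small random initialization, and with no condition on the critical points of the discriminator. Corollaries 7–9 give consequences for WGANs. Theorem 14 gives a version for finite width, stochastic gradients, and Gaussian latent vectors.

Theorem 11 shows that, with polynomially decaying weight densities, the mass that changes modes is at most a constant times the initial suboptimality. Corollary 12 then gives a WGAN with no spurious stationary points whose training fails. Thus universal approximation settles the landscape but does not settle convergence. We are not aware of earlier results of either kind.

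For two or more discriminator features, our last-iterate WGAN guarantee assumes that the discriminator path has finite length. We do not prove this assumption. It is not needed for a frozen discriminator, for a single feature, or for the averaged generator under alternating training.

## 2 Problem setup

Let $X\in\mathbb R^n$ have an arbitrary target distribution $P_X$, and let $Z\in\mathbb R^k$ be the latent vector. Write $C_b^2$ for the functions on $\mathbb R^n$ whose derivatives of orders $0,1,2$ are bounded and continuous. We always assume the following.

> **(AL)** $Z$ has a bounded, positive, $C^1$ density $q$ with $\nabla q\in L^1$.

Some results also require tails that are not too light.

> **(AT)** $|\partial_i\log q|\le\gamma$ everywhere, for $i=1,\dots,k$.

A Gaussian satisfies (AL). A vector of IID standard logistic variables satisfies both conditions, with $\gamma=1$.

### 2.1 Generator class

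We use cosine features, where No et al. use sigmoidal ones.

**Definition 1 (Finite width).** For $\theta_1,\dots,\theta_{N_g}\in\mathbb R^n$, let
$$g_\theta(z)=\sqrt{2/N_g}\,\sum_{j=1}^{N_g}\theta_j\cos(w_j^\top z+b_j).$$
The $b_j$ are uniform on $[0,2\pi]$, the $w_j$ have an even density $p$, and the $\theta_j$ are initialized from $\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$, all independently. Only $\theta$ is trained.

The density $p$ always satisfies one of two assumptions.

> **(AE)** The coordinates of $w$ are IID logistic with scale $\omega>0$:
> $$1/p(w)=\prod_{i=1}^k\omega\,(2+e^{w_i/\omega}+e^{-w_i/\omega}).$$

> **(AP)** For an integer $s>k/2$, the function $p(w)(1+|w|^2)^s$ is bounded above and below by positive constants.

The multivariate Student-t distribution with $2s-k$ degrees of freedom satisfies (AP).

Let $K(z)=\int e^{\mathrm i w^\top z}p(w)\,dw$, and let $\mathcal H$ be its reproducing kernel Hilbert space of $\mathbb R^n$-valued functions. With the unitary Fourier transform,
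$$\|h\|_{\mathcal H}^2=(2\pi)^{-k}\int|\hat h(w)|^2/p(w)\,dw.$$
Elements of $\mathcal H$ are continuous, vanish at infinity, and satisfy $\|h\|_\infty\le\|h\|_{\mathcal H}$. The space $\mathcal H$ is dense in $L^1(q)$. Indeed, a bounded $F$ annihilating it satisfies $K*(qF)=0$, which forces $F=0$ because $p>0$.

**Definition 2 (Infinite width).** Let $g_0$ be the continuous centered Gaussian field with covariance $\sigma^2K(z-z')I_n$. The generator class is $g_0+\mathcal H$.

Call a continuous $g$ *rich* if, for all $x\in\mathbb R^n$ and $L,\delta>0$, there are arbitrarily distant points $a$ with $|g-x|<\delta$ on the ball $B(a,L)$.

**Lemma 1.** *Almost surely, every $g\in g_0+\mathcal H$ is rich. Under (AE), almost surely every such $g$ is also $C^1$, with $\mathbb E_Z|Dg(Z)|<\infty$.*

The proof is in Appendix A.1. We work on this probability-one event from now on.

### 2.2 Discriminator class

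> **(AD)** The discriminators are $f_\eta=\eta^\top\Psi$, where $\eta\in\mathbb R^{N_d}$, $\Psi=(\psi_1,\dots,\psi_{N_d})$, and each $\psi_j\in C_b^2$.

This includes sigmoid and tanh features, with no restriction on $N_d$.

### 2.3 Adversarial training

We use the loss of No et al.:
$$L(g,\eta)=\eta^\top r(g)-\tfrac12|\eta|^2,\qquad r(g)=\mathbb E_X\Psi(X)-\mathbb E_Z\Psi(g(Z)).$$
It is maximized at $\eta=r(g)$, with value $J(g)=\frac12|r(g)|^2$.

A *discriminator path* is a bounded $C^1$ curve $t\mapsto f_t\in C_b^2$. Along such a path, the infinite-width generator follows
$$\dot g_t=\mathbb E_Z\big[K(\cdot-Z)\nabla f_t(g_t(Z))\big].$$
Equivalently,
$$\langle\dot g_t,v\rangle_{\mathcal H}=\mathbb E_Z\big[\nabla f_t(g_t(Z))^\top v(Z)\big]\qquad\text{for all }v\in\mathcal H.\tag{1}$$

The *WGAN flow* is the case $f_t=f_{\eta_t}$ with $\eta_t=r(g_t)$. It satisfies $\frac{d}{dt}J(g_t)=-\|\dot g_t\|_{\mathcal H}^2$, and it is the limit of stochastic gradient ascent-descent (Lemma 13). In either case, (1) is a globally Lipschitz equation for $h_t=g_t-g_0\in\mathcal H$, so it has a unique global $C^1$ solution.

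The argument of No et al. gives a benign landscape under both (AE) and (AP).

**Proposition 2.** *Every stationary point $g\in g_0+\mathcal H$ of $J$ satisfies $J(g)=0$.*

*Proof.* Let $f=f_{r(g)}$. Stationarity and the density of $\mathcal H$ give $\nabla f\circ g=0$. A rich generator has dense range, so $f$ is constant. Hence $2J(g)=\mathbb E f(X)-\mathbb E f(g(Z))=0$. ∎

## 3 Infinite-width generator

### 3.1 Logistic hidden weights

A rich generator is already nearly optimal on some remote region of latent space. We show that training never loses this region, and that it eventually equalizes the mean score over all regions.

For $a\in\mathbb R^k$, define
$$\chi_a(z)=\prod_{i=1}^k\operatorname{sech}\!\big(\omega(z_i-a_i)/k\big),\qquad q_a=\frac{\chi_aq}{\int\chi_aq}.$$
The first lemma is a form of the classical Carathéodory–Pick positivity for Hardy spaces.

**Lemma 3.** *Assume (AE). Multiplication by $\chi_a$, $\cos(\xi^\top z)$, or $\sin(\xi^\top z)$ is bounded on $\mathcal H$. Moreover, $\langle h,\chi_ah\rangle_{\mathcal H}\ge0$ for every $h\in\mathcal H$.*

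*Proof.* Let $Y=\{0,\pm\frac1{2\omega}\}^k$. Expanding (AE) gives $(2\pi)^{-k}/p(w)=\sum_{y\in Y}c_ye^{-2y^\top w}$ with $c_y>0$. Let $h^y$ have Fourier transform $e^{-y^\top w}\hat h(w)$. By Plancherel's theorem,
$$\langle h,v\rangle_{\mathcal H}=\sum_{y\in Y}c_y\operatorname{Re}\int\overline{h^y}^{\,\top}v^y\,dz.$$

Each listed multiplier has the form $\chi(z)=\int e^{\mathrm i\xi^\top z}\mu(d\xi)$ with $\int e^{|\xi|_1/(2\omega)}\,d|\mu|<\infty$. For $\chi_a$, this holds because its Fourier transform is $O(e^{-\pi k|\xi|_1/(2\omega)})$. Since $\widehat{\chi h}=\mu*\hat h$, we get $(\chi h)^y=\chi(\cdot+\mathrm iy)\,h^y$, and $\chi(\cdot+\mathrm iy)$ is bounded. This proves boundedness and gives
$$\langle h,\chi h\rangle_{\mathcal H}=\sum_{y\in Y}c_y\int\operatorname{Re}\chi(z+\mathrm iy)\,|h^y(z)|^2\,dz.$$

For real $u,v$ with $|v|<\pi/2$, the argument of $\cosh(u+\mathrm iv)=\cosh u\,(\cos v+\mathrm i\tanh u\sin v)$ is at most $|v|$ in absolute value. Thus $|\arg\chi_a(z+\mathrm iy)|\le1/2$ for $y\in Y$, and the real part is positive. ∎

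The second lemma tests (1) against displacements of the latent variable. Such a displacement costs one derivative, which under (AE) amounts to a factor of $\log t$. Finite dissipation just suffices to absorb this factor. The selection of times is in the spirit of Struwe's (1988) monotonicity trick.

**Lemma 4.** *Assume (AE), and let $g_t$ solve (1) with $\int_0^\infty\|\dot g_t\|_{\mathcal H}^2\,dt<\infty$. There are times $t_j\to\infty$ such that $u_j=f_{t_j}\circ g_{t_j}$ converges weak-∗ in $L^\infty(\mathbb R^k)$ to a constant.*

*Proof.* The functions $\nabla f_t$ are uniformly bounded, so the Fourier transform of $\dot h_t=K*(q\,\nabla f_t\circ g_t)$ is bounded by $Cp(w)$. Hence $|\hat h_t(w)|\le Ct\,p(w)$. Splitting frequencies at $|w_i|=R$ gives
$$\|\partial_ih_t\|_{\mathcal H}^2\le R^2\|h_t\|_{\mathcal H}^2+Ct^2\int_{|w_i|>R}w_i^2\,p(w)\,dw.$$
The integral is at most $C(1+R^2)e^{-R/\omega}$. Taking $R=3\omega\log t$ yields
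$$\|\partial_ih_t\|_{\mathcal H}\le C\log t\,(1+\|h_t\|_{\mathcal H}),\qquad t\ge2.\tag{2}$$

We have $\|h_t\|_{\mathcal H}\le\int_0^t\|\dot h_\tau\|_{\mathcal H}\,d\tau$. By Hardy's inequality, $\|h_t\|_{\mathcal H}/t$ is therefore square integrable. Cauchy–Schwarz gives
$$\int_2^\infty(1+\|h_t\|_{\mathcal H})\,\|\dot h_t\|_{\mathcal H}\,\frac{dt}t<\infty.$$
Since $\int_2^\infty dt/(t\log t)=\infty$, there are times $t_j\to\infty$ with
$$\log t_j\,(1+\|h_{t_j}\|_{\mathcal H})\,\|\dot h_{t_j}\|_{\mathcal H}\to0.\tag{3}$$

Let $F_j=\nabla f_{t_j}\circ g_{t_j}$, and let $\chi$ be $\cos(\xi^\top z)$ or $\sin(\xi^\top z)$. By (1)–(3) and Lemma 3,
$$\mathbb E_Z[F_j^\top\chi\,\partial_ih_{t_j}]=\langle\dot h_{t_j},\chi\,\partial_ih_{t_j}\rangle_{\mathcal H}\to0.$$
Also, $\mathbb E_Z[F_j^\top v]\to0$ for each fixed $v\in\mathcal H$. As the $F_j$ are uniformly bounded, density extends this to all $v\in L^1(q)$, and in particular to $v=\chi\,\partial_ig_0$. Adding the two limits gives $\int q\chi\,\partial_iu_j\to0$. Since $q\chi u_j\in W^{1,1}$, integration by parts gives $\int u_j\,\partial_i(q\chi)\to0$.

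Pass to a subsequence along which $u_j$ has a weak-∗ limit $u$. Then $\int u\,\partial_i(qe^{\mathrm i\xi^\top z})\,dz=0$ for every $\xi$. By Fourier uniqueness, $\partial_i(qu)=u\,\partial_iq$ as distributions. Since $1/q$ is $C^1$, the product rule gives $\partial_iu=0$ for every $i$. ∎

Say that a discriminator path has *finite length* if $\int_0^\infty\|\dot f_t\|_\infty\,dt<\infty$.

**Lemma 5.** *Assume (AE). Along a path of finite length, the limit $c=\lim_{t\to\infty}\mathbb E_Zf_t(g_t(Z))$ exists. For every $a\in\mathbb R^k$ and $t_0\ge0$,*
$$c\ \ge\ \int f_{t_0}(g_{t_0}(z))\,q_a(z)\,dz-\int_{t_0}^\infty\|\dot f_t\|_\infty\,dt.$$

*Proof.* By (1),
$$\frac d{dt}\mathbb E_Zf_t(g_t)=\|\dot g_t\|_{\mathcal H}^2+\mathbb E_Z\dot f_t(g_t).$$
The mean score is bounded and the last term is integrable in time. So $\int\|\dot g_t\|_{\mathcal H}^2\,dt<\infty$, and $c$ exists. Testing against $q$ identifies the constant in Lemma 4 as $c$.

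Next, (1) and Lemma 3 give
$$\frac d{dt}\int f_t(g_t)\,q_a=\frac{\langle\dot g_t,\chi_a\dot g_t\rangle_{\mathcal H}}{\int\chi_aq}+\int\dot f_t(g_t)\,q_a\ \ge\ -\|\dot f_t\|_\infty.$$
Integrate from $t_0$ to $t_j$ and use $\int u_jq_a\to c$. ∎

This brings us to the first main result.

**Theorem 6.** *Assume (AT) and (AE), with $\omega>k\gamma$. With probability 1 over $g_0$, for every discriminator path of finite length,*
$$\lim_{t\to\infty}\Big(\sup_{x\in\mathbb R^n}f_t(x)-\mathbb E_Zf_t(g_t(Z))\Big)=0.$$
*In particular, $\mathbb E_Zf(g_t(Z))\to\sup f$ for every frozen discriminator $f\in C_b^2$. The same holds from every starting point in $g_0+\mathcal H$.*

*Proof.* By (AT), the ratio $q(z)/q(a)$ lies between $e^{-\gamma|z-a|_1}$ and $e^{\gamma|z-a|_1}$. Hence
$$q_a(z)\le Ce^{-(\omega/k-\gamma)|z-a|_1},$$
with $C$ independent of $a$. The mass of $q_a$ outside $B(a,L)$ therefore tends to zero as $L\to\infty$, uniformly in $a$. Since $g_{t_0}$ is rich,
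$$\sup_a\int f_{t_0}(g_{t_0})\,q_a=\sup f_{t_0}.$$
Lemma 5 now gives $c\ge\sup f_{t_0}-\int_{t_0}^\infty\|\dot f_t\|_\infty\,dt$. Let $t_0\to\infty$. We used only the properties in Lemma 1, and these hold for every element of $g_0+\mathcal H$. ∎

The exceptional null set does not depend on the path. The discriminator may therefore adapt to the generator.

**Corollary 7.** *Assume (AD) and the hypotheses of Theorem 6. For every target $P_X$, the WGAN flow satisfies $J(g_t)\to0$ whenever $\int_0^\infty|\dot\eta_t|\,dt<\infty$. If $N_d=1$, then $J(g_t)\to0$ without this assumption.*

*Proof.* We have
$$2J(g_t)=\mathbb Ef_t(X)-\mathbb Ef_t(g_t(Z))\le\sup f_t-\mathbb Ef_t(g_t(Z))\to0.$$
If $N_d=1$, then $|\eta_t|$ is nonincreasing. So $\eta_t$ is monotone and has finite length. ∎

Alternating training removes the length assumption for every $N_d$, at the cost of averaging. Set $g^{(1)}=g_0$ and $\eta^{(1)}=r(g_0)$. In round $j$, train the generator from $g^{(j)}$ against the frozen discriminator $f_{\eta^{(j)}}$ until $(\eta^{(j)})^\top r(g)\le1/j$. Call the result $g^{(j+1)}$, and take the ascent step
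$$\eta^{(j+1)}=\eta^{(j)}+\tfrac1{j+1}\nabla_\eta L(g^{(j+1)},\eta^{(j)}).$$

**Corollary 8.** *Assume (AD) and the hypotheses of Theorem 6. Every round ends in finite time. The uniform mixture of the laws of $g^{(1)}(Z),\dots,g^{(j)}(Z)$ has loss at most $(1+2\|\Psi\|_\infty^2)/j$.*

*Proof.* By Theorem 6, $\eta^\top r(g_t)$ tends to $\mathbb Ef_\eta(X)-\sup f_\eta\le0$ when $\eta$ is frozen. So each round ends. The rest is Blackwell's (1956) argument. The residual of the mixture is $\eta^{(j)}$, and
$$|(j+1)\eta^{(j+1)}|^2=|j\eta^{(j)}+r(g^{(j+1)})|^2\le|j\eta^{(j)}|^2+2+4\|\Psi\|_\infty^2.$$
Summing over the rounds proves the bound. ∎

Lemma 4 also rules out incorrect mode weights in a limit. This needs neither (AT) nor finite length.

**Corollary 9.** *Assume (AE) and (AD). Suppose that the WGAN flow converges in $q$-probability to a measurable, possibly discontinuous, $g_\infty$. Then the law $\mu$ of $g_\infty(Z)$ minimizes the loss among all distributions on $\operatorname{supp}\mu$.*

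*Proof.* Let $f=f_{r(g_\infty)}$. Then $f_t\circ g_t\to f\circ g_\infty$ in $L^1(q)$. Since $\int\|\dot g_t\|_{\mathcal H}^2\,dt\le J(g_0)$, Lemma 4 shows that $f$ is constant on $\operatorname{supp}\mu$. As a function of the law, $J$ is convex. So every $\mu'$ on that support satisfies $J(\mu')\ge J(\mu)-\int f\,d(\mu'-\mu)=J(\mu)$. ∎

### 3.2 Heavy-tailed hidden weights

Now assume (AT) and (AP). Then $\mathcal H$ is the Sobolev space $H^s(\mathbb R^k;\mathbb R^n)$, with an equivalent norm. We consider discriminators with several peaks of nearly equal height.

> **(Peak condition)** The function $f_*\in C_b^2$ attains its supremum at finitely many points $x_1,\dots,x_M$, its Hessian is negative definite at each of them, and $\limsup_{|x|\to\infty}f_*(x)<\sup f_*$.

Let $\ell(x)$ be the index of the peak nearest to $x$, with ties resolved by the smallest index. In this subsection and in Appendix A.2, constants depend only on $k,n,\gamma,p$, and $f_*$.

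Fix a frozen discriminator $f$, any continuous initial generator $g_0$, and a time $T$. Put $W=\sup f-f\ge0$. Define $S_t\in H^s$ by $\langle S_t,v\rangle_{H^s}=\langle\dot g_t,v\rangle_{\mathcal H}$ for all $v$, where $\langle u,v\rangle_{H^s}=\sum_{|\alpha|\le s}\int\partial^\alpha u^\top\partial^\alpha v$. Set
$$d(t,z)=\sum_{|\alpha|\le s}\big(|\partial^\alpha S_t(z)|^2+|\partial^\alpha\dot g_t(z)|^2\big),$$
$$\nu(dz)=\Big(q\,W(g_0)+q\,W(g_T)+\int_0^Td(t,z)\,dt\Big)\,dz.$$
The measure $\nu$ records where the generator is suboptimal and where training dissipates energy. A latent point can change modes only if $\nu$ is large near it at some scale.

**Lemma 10.** *Assume the (Peak condition). There are $\varepsilon_0,\kappa>0$ such that, if $\|f-f_*\|_{C^2}\le\varepsilon_0$ and*
$$\nu(B(a,2^{-j}))\le\kappa\,q(a)\,2^{-jk}\qquad\text{for all integers }j\ge0,\tag{4}$$
*then $\ell(g_T(a))=\ell(g_0(a))$.*

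*Proof outline.* On a small ball, the dissipation controls the velocity only modulo polynomials of degree less than $s$. We therefore minimize the local mean of $W$ over polynomial corrections of the generator. This minimum is nearly conserved, however long training lasts. Induction from large balls to small ones shows that the corrected generator stays near the peaks at all times. On a sufficiently small ball it must stay near a single peak. The full proof is in Appendix A.2.

The second main result follows by a covering argument.

**Theorem 11.** *Assume (AT), (AP), and the (Peak condition). There are $\varepsilon_0,C>0$ with the following property. For every frozen $f$ with $\|f-f_*\|_{C^2}\le\varepsilon_0$ and every continuous $g_0$,*
$$\sup_{T\ge0}\ \mathbb P_Z\big[\ell(g_T(Z))\ne\ell(g_0(Z))\big]\ \le\ C\,\big(\sup f-\mathbb E_Zf(g_0(Z))\big).$$

*Proof.* By (1), $\mathbb E_ZW(g_T)+\int_0^T\|\dot g_t\|_{\mathcal H}^2\,dt=\mathbb E_ZW(g_0)$. Norm equivalence then gives $\nu(\mathbb R^k)\le C\,\mathbb E_ZW(g_0)$.

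By Lemma 10, every point that changes modes is the center of a ball violating (4). The Vitali covering lemma selects disjoint balls $B(a_i,R_i)$ among these whose fivefold enlargements cover all such points. Since $R_i\le1$, (AT) bounds the probability of the union of the enlargements by
$$C\sum_iq(a_i)R_i^k\le(C/\kappa)\,\nu(\mathbb R^k).\qquad\blacksquare$$

The constant is uniform in $f$. Suppose that the peak heights differ by $\varepsilon$, and that $g_0$ divides its mass sharply among the peaks in any proportions. Then only $O(\varepsilon)$ of the mass changes modes, even after infinite training. Failure also occurs from the standard random initialization.

**Corollary 12.** *Assume (AT), (AP), and the (Peak condition) with $x_1=0$. For each $\zeta\in(0,\frac14]$ there is $\varepsilon_1>0$ with the following property. Let $N_d=1$, $\sigma\le\varepsilon_1$, and $\|\psi_1-f_*\|_{C^2}\le\varepsilon_1$. Suppose that*
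$$\Delta=\sup\psi_1-\sup_{\ell(x)=1}\psi_1(x)>0,\qquad\mathbb E\psi_1(X)\ge\sup\psi_1-\Delta/4.$$
*Then, with probability at least $1-\zeta$, the WGAN flow satisfies*
$$\mathbb P_Z[\ell(g_t(Z))=1]\ge1-\zeta\quad\text{and}\quad J(g_t)\ge\Delta^2/8\qquad\text{for all }t\ge0.$$

*Proof.* Let $\bar g_\tau$ be the flow from $g_0$ against the frozen discriminator $\psi_1$. We have $W(x)\le2\varepsilon_1+C|x|^2$ and $\mathbf 1\{\ell(x)\ne1\}\le C|x|^2$. For $\varepsilon_1\le\varepsilon_0$, Theorem 11 gives
$$\sup_\tau\mathbb P_Z[\ell(\bar g_\tau)\ne1]\le C\big(\varepsilon_1+\mathbb E_Z|g_0|^2\big).$$
The right side has mean $C(\varepsilon_1+n\sigma^2)$. For small $\varepsilon_1$, Markov's inequality makes it at most $\zeta$ with probability at least $1-\zeta$.

On this event, $\mathbb E_Z\psi_1(\bar g_\tau)\le\sup\psi_1-\frac34\Delta$, so $r(\bar g_\tau)\ge\Delta/2$ for all $\tau$. The WGAN flow is $g_t=\bar g_{\tau(t)}$, where $\dot\tau=r(\bar g_\tau)$ and $\tau(0)=0$. ∎

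For an example, take $f_*=-u/(1+u)$ with $u(x)=|x|^2|x-e_1|^2$, and take $\psi_1(x)=f_*(x)+\varepsilon\tanh(e_1^\top x)$ with small $\varepsilon>0$. Let $P_X$ be a sufficiently narrow Gaussian centered at a maximizer of $\psi_1$. Under (AP), the generator stays at the wrong mode with high probability, although Proposition 2 holds and the discriminator path has finite length. Under (AE) with $\omega>k\gamma$, Corollary 7 gives $J(g_t)\to0$ almost surely, for the same target, discriminator, latent distribution, and $\sigma$.

## 4 Finite-width generator

Consider the updates
$$\theta^{i+1}=\theta^i+\alpha\,\nabla_\theta f^i(g_\theta(Z^i))\big|_{\theta=\theta^i},$$
with independent samples at every step. Either $f^i=f$ is frozen, or $f^i=f_{\eta^i}$ with $\eta^i=\Psi(X^i)-\Psi(g_{\theta^i}(\tilde Z^i))$. The second choice is stochastic gradient ascent-descent with ascent stepsize one, as in No et al.

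**Lemma 13.** *Fix $T$. As $N_g\to\infty$ and $\alpha\to0$, the generator after $\lceil T/\alpha\rceil$ steps converges in distribution in $L^2(q)$ to $g_T$, the corresponding infinite-width flow at time $T$.*

The proof is in Appendix A.3. The next result allows Gaussian latent vectors. Large hidden weights bring a nearly optimal region close to the origin, so (AT) is not needed.

**Theorem 14.** *Assume (AE), and fix $f\in C_b^2$ and $\sigma,\varepsilon,\zeta>0$. For every sufficiently large $\omega$, there are $T,N_0,\alpha_0>0$ with the following property. If $N_g\ge N_0$ and $\alpha\le\alpha_0$, then after $\lceil T/\alpha\rceil$ steps against the frozen $f$,*
$$\mathbb E_Zf(g_\theta(Z))>\sup f-\varepsilon$$
*with probability at least $1-\zeta$.*

*Proof.* Choose $x$ and $\delta$ so that $f\ge\sup f-\varepsilon/4$ on $B(x,\delta)$. The density $q$ is bounded, and it is bounded below on $B(0,2)$. A change of variables shows that the $q_a$-mass outside $B(a,L/\omega)$ tends to zero as $L\to\infty$, uniformly over $|a|\le1$ and $\omega\ge1$. Fix $L$ so that this mass times $2\|f\|_\infty$ is at most $\varepsilon/4$.

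The law of $g_0(\cdot/\omega)$ does not depend on $\omega$, and this field is almost surely rich. So for large $\omega$, with probability at least $1-\zeta/4$, some $|a|\le1$ satisfies $|g_0-x|<\delta$ on $B(a,L/\omega)$. On this event, Lemma 5 gives $\lim_t\mathbb E_Zf(g_t)\ge\sup f-\varepsilon/2$.

Choose $T$ so that $\mathbb E_Zf(g_T)>\sup f-\varepsilon$ with probability at least $1-\zeta/2$. This inequality defines an open subset of $L^2(q)$. Lemma 13 and the portmanteau theorem finish the proof. ∎

## 5 Conclusion

An infinitely wide generator with logistic hidden weights overcomes the non-concavity of any bounded smooth discriminator by gradient flow alone. With Student-t weights, the same architecture is still universal and still has no spurious stationary points, yet it can retain a wrong mode forever. This is one rigorous mechanism for vanishing gradients in a benign landscape.

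Our positive results give no efficient rate. None is possible at this generality, since global optimization of arbitrary smooth functions needs exponentially many queries in the dimension (Nemirovski and Yudin, 1983). It remains open whether the length assumption in Corollary 7 can be removed for $N_d\ge2$. We also do not know which behavior occurs for Gaussian hidden weights or sigmoidal generator features.

## A Omitted proofs

### A.1 Proof of Lemma 1

A centered Gaussian measure on a separable Banach space has full support if every nonzero continuous linear functional has positive variance (Bogachev, 1998). For a nonzero vector measure $\mu$ on $\overline B(0,L)$, the variance of $\int g_0^\top d\mu$ is a positive multiple of $\int|\hat\mu|^2p>0$. Hence the event $\sup_{\overline B(0,L)}|g_0-x|<\delta$ has positive probability.

A stationary Gaussian field whose covariance vanishes at infinity is mixing (Maruyama, 1949). By the ergodic theorem, this event almost surely occurs around infinitely many centers $je_1$, $j\in\mathbb N$. Taking rational $x,L,\delta$ shows that $g_0$ is almost surely rich. Adding a function that vanishes at infinity preserves richness.

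Under (AE), $p$ has all moments. Thus $g_0$ is almost surely $C^1$, and $\mathbb E|Dg_0(z)|$ is finite and independent of $z$. Fubini's theorem gives $Dg_0\in L^1(q)$ almost surely. Elements of $\mathcal H$ have bounded continuous derivatives, by Cauchy–Schwarz in the Fourier variable. ∎

### A.2 Proof of Lemma 10

**Step 1. Notation.** Let $\mathcal X=\{x_1,\dots,x_M\}$. By the (Peak condition), there are $\rho,\lambda_0>0$ such that the peaks are more than $4\rho$ apart and, for all sufficiently small $\varepsilon_0$,
$$\nabla^2W\succeq\lambda_0I\ \text{ on each }\overline B(x_i,2\rho),\qquad\min\{\rho,\operatorname{dist}(x,\mathcal X)\}^2\le C(W(x)+\varepsilon_0).\tag{5}$$
The first and second derivatives of $W$ are bounded by $C$. Since $W\ge0$, we also have $|\nabla W|^2\le CW$.

Let $B$ be the unit ball of $\mathbb R^k$. Fix $\varphi\in C_c^\infty(B)$ with $0\le\varphi\le1$ and $\varphi=1$ on $B/2$. Let $\mathcal P$ be the space of $\mathbb R^n$-valued polynomials of degree less than $s$. Give it a multiple of the Euclidean norm of the coefficients, chosen so that $\sup_B|P|\le\|P\|$. Note that $\|P(\cdot/2)\|\le\|P\|$.

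For $j\ge0$ and $y\in B$, define
$$u_j(t,y)=g_t(a+2^{-j}y),\qquad m_j(dy)=\varphi(y)\,\frac{q(a+2^{-j}y)}{q(a)}\,dy,$$
$$E_j(t,P)=\int W(u_j(t)+P)\,dm_j,\qquad D_j(t)=\frac{2^{jk}}{q(a)}\int_{B(a,2^{-j})}d(t,z)\,dz,\qquad\tau_j=\frac{4^{js}}{q(a)}.$$
By (AT), the density of $m_j$ is at most $C$ on $B$ and at least $1/C$ on $B/2$. Hypothesis (4) gives
$$E_j(0,0)\le\kappa,\qquad E_j(T,0)\le\kappa,\qquad\int_0^TD_j\,dt\le\kappa.\tag{6}$$

**Step 2. Force and velocity.** For $v\in H^s(B)$, let $V(z)=(\varphi v)(2^j(z-a))$. This function is supported in $B(a,2^{-j})$, and $\|V\|_{H^s}\le C2^{j(s-k/2)}\|v\|_{H^s(B)}$. By (1), $\mathbb E_Z[\nabla W(g_t)^\top V]=-\langle S_t,V\rangle_{H^s}$. Cauchy–Schwarz on the support of $V$ and a change of variables give
$$\Big|\int\nabla W(u_j)^\top v\,dm_j\Big|\le C\sqrt{\tau_jD_j}\ \|v\|_{H^s(B)}.\tag{7}$$

The derivatives of $\dot u_j$ of order $s$ have squared $L^2(B)$ norm at most $D_j/\tau_j$. By the higher-order Poincaré inequality, there is $R_j(t)\in\mathcal P$ with
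$$\|\dot u_j-R_j\|_{H^s(B)}\le C\sqrt{D_j/\tau_j}.\tag{8}$$
For $j=0$ we may take $R_0=0$, because $d$ includes all lower derivatives.

**Step 3. Consequences of small local energy.** We claim that there are $\beta,\lambda>0$ with the following properties. Suppose that $\varepsilon_0\le\beta$ and $\int W(u)\,dm_j\le2^k\beta$.

- **(a)** The function $P\mapsto\int W(u+P)\,dm_j$ is $\lambda$-strongly convex on $\{\|P\|\le\rho\}$, and its minimizer on this ball is interior.
- **(b)** If $u\in\mathcal P$, then $\sup_B|u-x_i|\le\rho$ for some $i$.

By (5), $\int\min\{\rho,\operatorname{dist}(u,\mathcal X)\}^2\,dm_j\le C\beta$, with $C$ independent of $\beta$. So the set where $\operatorname{dist}(u,\mathcal X)>\rho$ has $m_j$-measure at most $C\beta$. For $\|P\|\le\rho$, the second derivative in a direction $Q\in\mathcal P$ is therefore at least
$$\lambda_0\int|Q|^2\,dm_j-C\beta\|Q\|^2\ge\lambda\|Q\|^2,$$
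with $\lambda$ independent of all sufficiently small $\beta$. Since $|\nabla W|^2\le CW$, the gradient at $P=0$ has norm at most $C\sqrt\beta$. The minimizer then has norm at most $C\sqrt\beta/\lambda$, which is less than $\rho$ for small $\beta$. This proves (a).

For (b), Chebyshev's inequality gives $\operatorname{dist}(u,\mathcal X)\le C\sqrt\beta$ on at least half of $B/2$. So for some $i$, we have $|u-x_i|\le C\sqrt\beta$ on a set $A\subset B$ of volume at least $|B/2|/(2M)$. The Remez inequality (Brudnyi and Ganzburg, 1973) states that a real polynomial $Q$ of degree less than $s$ satisfies
$$\sup_B|Q|\le(4k|B|/|A|)^{s-1}\sup_A|Q|.$$
Applying it to each coordinate of $u-x_i$ proves (b) for small $\beta$.

Fix such a $\beta$, and fix $\varepsilon_0\le\beta$ small enough for (5).

**Step 4. Induction over scales.** For sufficiently small $\kappa$, we construct $C^1$ curves $P_j:[0,T]\to\mathcal P$ such that:

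1. $E_j(t,P_j(t))\le\beta$ for all $t\in[0,T]$.
2. The set $\{t:\|P_j(t)\|>\rho\}$ has Lebesgue measure at most $\tau_j$, and it contains neither $0$ nor $T$.

Take $P_0=0$. By (7) and (8), $|\frac d{dt}E_0(t,0)|\le CD_0$. Hence $E_0(t,0)\le C\kappa\le\beta$ by (6).

Suppose that $P_{j-1}$ has been constructed, and put $\tilde P(t)=P_{j-1}(t)(\cdot/2)$. Since $\varphi=1$ on $B/2$,
$$E_j(t,\tilde P(t))\le2^kE_{j-1}(t,P_{j-1}(t))\le2^k\beta.$$
By (a), $E_j(t,\cdot)$ is strongly convex on the ball of radius $\rho$ about $\tilde P(t)$, and it has an interior minimizer $P_j(t)$ there. The implicit function theorem shows that $P_j$ is $C^1$.

Let $G=\{t\in[0,T]:\|P_{j-1}(t)\|\le\rho\}$. This set contains $0$ and $T$, and its complement has measure at most $\tau_{j-1}\le\tau_j/4$. For $t\in G$, the zero polynomial lies in the ball of strong convexity. Using (7) and $|\nabla W|^2\le CW$, we obtain
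$$\|P_j(t)\|\le\lambda^{-1}\|\nabla_PE_j(t,0)\|\le C\min\Big\{\sqrt{\tau_jD_j(t)},\ \sqrt{E_j(t,0)}\Big\},\qquad t\in G.\tag{9}$$
By (6), $\|P_j(0)\|$ and $\|P_j(T)\|$ are at most $C\sqrt\kappa\le\rho$. Chebyshev's inequality gives
$$\big|\{t:\|P_j(t)\|>\rho\}\big|\le\tau_j/4+C\kappa\tau_j\le\tau_j.$$
This proves property 2.

Since $P_j$ is a critical point, $\nabla W(u_j+P_j)$ is orthogonal to $\mathcal P$ in $L^2(m_j)$. Therefore
$$\frac d{dt}E_j(t,P_j(t))=\int\nabla W(u_j+P_j)^\top(\dot u_j-R_j)\,dm_j.$$
We have $|\nabla W(u_j+P_j)-\nabla W(u_j)|\le C\min\{1,\|P_j\|\}$. Together with (7) and (8), this gives
$$\Big|\frac d{dt}E_j(t,P_j(t))\Big|\le CD_j+C\min\{1,\|P_j\|\}\sqrt{D_j/\tau_j}.$$
On $G$, the last term is at most $CD_j$ by (9). Its integral over the complement of $G$ is at most $C\sqrt{\kappa\tau_{j-1}/\tau_j}\le C\sqrt\kappa$, by Cauchy–Schwarz and (6). Finally, $0\in G$ implies $E_j(0,P_j(0))\le E_j(0,0)\le\kappa$. Thus
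$$E_j(t,P_j(t))\le C\sqrt\kappa\le\beta,$$
which is property 1. None of the smallness conditions on $\kappa$ depends on $j$, $a$, or $T$.

**Step 5. Conclusion.** The function $(t,z)\mapsto g_t(z)$ is continuous. So $u_j(t,y)\to g_t(a)$ uniformly on $[0,T]\times B$ as $j\to\infty$. For large $j$, property 1 shows that the polynomials $Q(t)=g_t(a)+P_j(t)$ satisfy
$$\int W(Q(t))\,dm_j\le2\beta\qquad\text{for all }t\in[0,T].$$
By (b), $Q(t)$ is uniformly within $\rho$ of a single peak. Since $Q$ is continuous in $t$, this peak $x_i$ does not depend on $t$. Property 2 now gives $|g_t(a)-x_i|\le2\rho$ at $t=0$ and $t=T$. The peaks are more than $4\rho$ apart, so $\ell(g_0(a))=i=\ell(g_T(a))$. ∎

### A.3 Proof of Lemma 13

Let $A$ and $A_N$ be the integral operators on $L^2(q;\mathbb R^n)$ with kernels $K(z-z')$ and
$$K_N(z,z')=\frac2{N_g}\sum_{j=1}^{N_g}\cos(w_j^\top z+b_j)\cos(w_j^\top z'+b_j).$$
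The kernel $K_N$ is an average of IID terms that are bounded by $2$ and have mean $K(z-z')$. Hence $\mathbb E\|A_N-A\|_{\mathrm{HS}}^2\le4/N_g$.

Set $F(g)=\nabla f\circ g$ in the frozen case and $F(g)=\nabla f_{r(g)}\circ g$ in the WGAN case. In both cases $F$ is bounded and Lipschitz on $L^2(q)$. So the equation $\dot g=AF(g)$ defines a continuous flow map $\Phi_t$ on $L^2(q)$, which agrees with (1).

The finite-width iterates satisfy
$$g^{i+1}=g^i+\alpha\big(A_NF(g^i)+\xi^i\big),$$
where the $\xi^i$ are uniformly bounded martingale differences in $L^2(q)$. Thus $\mathbb E\|\alpha\sum_{l<i}\xi^l\|\le C_T\sqrt\alpha$ for $i\le\lceil T/\alpha\rceil$ and $\alpha\le1$. The discrete Grönwall inequality gives
$$\mathbb E\big\|g^{\lceil T/\alpha\rceil}-\Phi_T(g^0)\big\|_{L^2(q)}\le C_T\big(N_g^{-1/2}+\sqrt\alpha\big).$$
By the central limit theorem in Hilbert space, the finite-width initialization $g^0$ converges in distribution to $g_0$. The continuous mapping theorem completes the proof. ∎
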